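# Near-Optimal Uniform Error Bounds for Student-t Process Regression in the Presence of Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Student-t Process Regression (TPR) has been proposed for learning dynamics from measurements that contain outliers. However, its known uniform error bound assumes that every measurement follows the model, and the multiplier in that bound grows as the cube root of the number $N$ of grid points. In this work, an adversary may replace any $q$ measurements. We show that, after a cleaning step, every uniform bound for a linear predictor on outlier-free Gaussian data carries over to this setting, at a cost proportional to $q$ times the largest weight of the predictor. We also prove a converse that applies to all estimators, kernels and designs. For designs of small leverage, the two results determine all attainable error envelopes up to a factor $O(\log\log N)$, and up to a universal constant when the failure probability is at most $1/N$. For Matérn kernels on a regular grid, we obtain the exact order of the uniform error, including logarithms.**

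## I. Introduction

A controller that relies on a learned model can be certified only if the model error is bounded at every state the system may visit. Such a certificate should also survive a few faulty measurements.

For Gaussian Process Regression (GPR), uniform bounds with a multiplier of order $\sqrt{\log(N/\delta)}$ are classical, where $\delta$ is the failure probability [2], [3]. Zheng [4] recently showed that the best multiplier valid for all designs of size $n$ has order $\sqrt{\log\log n}$ for the squared exponential kernel and $\sqrt{\log n}$ for Matérn kernels. Non-Gaussian i.i.d. noise is treated in [5].

Student-t processes add an unknown scale to the Gaussian model [6]. Papadimitriou and Sojoudi [1] brought them to control as a response to outliers. Their Theorem 5.1 is a uniform bound with multiplier $(C_{\mathcal T}N/\delta)^{1/3}$ and a discretization term. It does not cover measurements that depart from the model.

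Adversarial corruptions of bounded total size are studied in [7]. The closest work on $q$ unbounded corruptions is by Ezzerg, Bogunovic and Knoblauch [8]. Their computable multiplier grows as $q^{3/2}$; they assume a known scale and, unlike us, allow sequential sampling. Zhao and Wan [9] found the minimax uniform rate for Lipschitz functions up to logarithms. To our knowledge, no earlier result identifies the attainable uniform bounds for a given kernel and design.

We make three contributions. *1)* Theorem 5.1 transfers any outlier-free Gaussian bound for a linear predictor, including the sharp bounds of [4], to TPR with $q$ arbitrary outliers. *2)* Theorem 6.1 shows that no estimator does substantially better, whatever the shape of the envelope. *3)* Proposition 7.1 gives the exact rate for Matérn kernels.

Notation: Vectors and matrices are bold, and $\|\cdot\|_0$ counts nonzero entries. Throughout, $0<\delta\le 1/20$ and $L=\log(1/\delta)$. For a grid $D_\tau\subset D$ with covering radius $\tau$, $[\mathbf z]$ is a grid point nearest to $\mathbf z$. Estimators are Borel maps and probability spaces are complete. Numerical constants are not optimized.

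## II. Problem Formulation

Let $g:D\to\mathbb R$, $D\subset\mathbb R^d$, be one coordinate of the unknown part of the dynamics. It is measured at fixed state-input pairs $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$. We use the model of [1], [6] in its scale-mixture form
$$g=\theta f,\qquad \mathbf y=\theta\mathbf y^0,\qquad \mathbf y^0=f(\mathbf Z)+\boldsymbol\varepsilon. \tag{1}$$
Here $f$ is a centered Gaussian process with kernel $k$ and continuous paths, $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbb I_n)$ with $\sigma>0$, and $(\nu-2)/\theta^2\sim\chi^2_\nu$ with $\nu>2$. The three are independent.

We observe only a vector $\tilde{\mathbf y}$ with $\|\tilde{\mathbf y}-\mathbf y\|_0\le q$, where $0\le q<n$ is known. We call every such vector *admissible*. The positions and values of the outliers may depend on $g$ and on the noise.

**Definition 2.1:** An envelope $R:D\to(0,\infty)$ is *$\delta$-attainable* if there is an estimator $\hat g$, possibly using $\theta$, such that with probability at least $1-\delta$,
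$$|g(\mathbf z)-\hat g(\mathbf z;\tilde{\mathbf y})|\le\theta R(\mathbf z)\quad\text{for all }\mathbf z\in D\text{ and all admissible }\tilde{\mathbf y}.$$

Our aim is to describe the attainable envelopes and to attain them without knowing $\theta$. In all statements, the query domain $D$ may be replaced by a subset, such as a grid.

## III. Model Estimation

### A. Student-t Process Regression

Let $\mathbf K=\mathbf K(\mathbf Z,\mathbf Z)$ and $\boldsymbol\Sigma=\mathbf K+\sigma^2\mathbb I_n$. The error $f(\mathbf z)-\mathbf w^T\mathbf y^0$ has variance
$$s^2(\mathbf z,\mathbf w)=k(\mathbf z,\mathbf z)-2\mathbf w^T\mathbf k(\mathbf Z,\mathbf z)+\mathbf w^T\boldsymbol\Sigma\mathbf w .$$
Its minimum $s_n^2(\mathbf z)$ is reached at $\mathbf w_n(\mathbf z)=\boldsymbol\Sigma^{-1}\mathbf k(\mathbf Z,\mathbf z)$. The TPR mean and variance are [6]
$$\mu_n(\mathbf z;\mathbf y)=\mathbf w_n(\mathbf z)^T\mathbf y,\qquad \sigma_n^2(\mathbf z;\mathbf y)=\phi_n(\mathbf y)s_n^2(\mathbf z),\qquad \phi_n(\mathbf y)=\frac{\nu-2+\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y}{\nu+n-2}.$$

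We will need other weights as well.

**Definition 3.1:** Let $\lambda\ge\sigma^2$, and let $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbb I_n)$ be independent of $f$. Deterministic maps $\mathbf w:D\to\mathbb R^n$ and $B:D\to[0,\infty)$ form a *$(\lambda,\delta)$-band* if
$$\mathbb P\Big(\big|f(\mathbf z)-\mathbf w(\mathbf z)^T(f(\mathbf Z)+\sqrt\lambda\,\boldsymbol\zeta)\big|\le B(\mathbf z),\ \forall\mathbf z\in D\Big)\ge1-\delta .$$

A band is thus a uniform bound for Gaussian data without outliers. On $N$ points, any weights form a $(\sigma^2,\delta)$-band with $B(\mathbf z)=\sqrt{2\log(N/\delta)}\,s(\mathbf z,\mathbf w(\mathbf z))$, by the union bound.

### B. Data Cleaning

Given $\lambda\ge\sigma^2$, set
$$\mathbf H=\mathbf K(\mathbf K+\lambda\mathbb I_n)^{-1},\qquad \mathbf Q=(\mathbb I_n-\mathbf H)\boldsymbol\Sigma(\mathbb I_n-\mathbf H),\qquad \rho_i=\sqrt{Q_{ii}},$$
and let $\psi(x)=\sqrt2\int_0^xe^{-u^2/2}du$.

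> **Algorithm 1: Data Cleaning**
>
> 1. Let $M$ be the $(q+1)$-th largest of the $|\tilde y_i|$. Clip $\tilde{\mathbf y}$ to $[-M,M]$ to obtain $\bar{\mathbf y}$.
> 2. Form the residuals $\bar x_i=(\bar{\mathbf y}-\mathbf H\bar{\mathbf y})_i/\rho_i$.
> 3. Set $\hat\theta=\inf\{t>0:\sum_i\psi'(\bar x_i/t)\ge n\}$.
> 4. Set $\hat y_i=(\mathbf H\bar{\mathbf y})_i+\hat\theta\rho_i\psi(\bar x_i/\hat\theta)$, with the last term zero if $\hat\theta=0$.
>
> Return $\bar{\mathbf y}$, $\hat{\mathbf y}$, $\hat\theta$.

The cleaning is done once, for all query points. Clipping, pseudo-observations and one-step corrections are classical devices of robust statistics [10], [11].

## IV. Data Cleaning Motivation

The factor $\phi_n$ reacts to outliers, but $\mu_n$ is linear in the data. A single outlier can therefore move $\mu_n$ arbitrarily far, and a valid interval around it must then be arbitrarily wide.

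Step 1 limits each outlier to the size of the largest clean measurement. Steps 2–4 reduce this to the size of the noise. What remains is proportional to the weight that the predictor places on the outlier. As in bounded-influence regression [12], this suggests choosing the weights by the second-order cone program
$$\omega_\beta(\mathbf z)=\min_{\mathbf w\in\mathbb R^n}\big\{\beta\,s(\mathbf z,\mathbf w)+q\sigma\|\mathbf w\|_\infty\big\}. \tag{2}$$
For $q=0$, it returns the TPR weights.

## V. Theoretical Analysis

Let $\kappa=\max_ik(\mathbf z_i,\mathbf z_i)$ and define
$$m=\sqrt{2\Big(1+\frac{\kappa}{\sigma^2}\Big)\log\frac n\delta},\qquad \ell=\max\Big\{\frac1n,\max_iH_{ii}\Big\},\qquad \eta=\frac{1+\sqrt{2\log(2/\delta)}+2m\sqrt q}{\sqrt{\nu+n-2}}.$$
We call $\ell$ the leverage of the design.

**Theorem 5.1:** Let $(\mathbf w,B)$ be a $(\lambda,\delta)$-band.

*(a)* With probability at least $1-3\delta$, for all admissible $\tilde{\mathbf y}$ and all $\mathbf z\in D$,
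$$|g(\mathbf z)-\mathbf w(\mathbf z)^T\bar{\mathbf y}|\le\theta\big(B(\mathbf z)+2mq\sigma\|\mathbf w(\mathbf z)\|_\infty\big),\qquad \Big|\frac{\sqrt{\phi_n(\bar{\mathbf y})}}{\theta}-1\Big|\le\eta .$$

*(b)* Suppose in addition that
$$\ell m^2\big(q+m^2\lambda/\sigma^2\big)\le1/100. \tag{3}$$
Then with probability at least $1-11\delta$, for all admissible $\tilde{\mathbf y}$ and all $\mathbf z\in D$,
$$|g(\mathbf z)-\mathbf w(\mathbf z)^T\hat{\mathbf y}|\le\theta\big(12B(\mathbf z)+26q\sigma\|\mathbf w(\mathbf z)\|_\infty\big),\qquad \Big|\frac{\hat\theta}{\theta}-1\Big|\le\frac15 .$$

We use the following standard facts [13].

- *Anderson's inequality:* adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.
- *Concentration:* a $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $cx$ with probability at most $e^{-x^2/2}$.
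- *Isoperimetry:* the $x$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-\frac12e^{-x^2/2}$.
- *Tails:* a standard normal $\zeta$ satisfies $\mathbb P(|\zeta|>x)\le e^{-x^2/2}$ for $x\ge0$, and $\mathbb P(|\zeta|>x)>e^{-x^2}$ for $x\ge1.7$.

The proof also needs three lemmas.

**Lemma 5.2:** For every admissible $\tilde{\mathbf y}$, the vector $\mathbf e=\bar{\mathbf y}-\mathbf y$ satisfies
$$\|\mathbf e\|_0\le2q,\qquad\|\mathbf e\|_1\le2q\|\mathbf y\|_\infty,\qquad\|\mathbf e\|_2\le2\sqrt q\,\|\mathbf y\|_\infty .$$

*Proof:* One of the $q+1$ largest entries in absolute value is clean, so $M\le\|\mathbf y\|_\infty$. At most $q$ entries are corrupted, and for these $|e_i|\le\|\mathbf y\|_\infty+M$. At most $q$ clean entries are clipped, and for these $|e_i|\le\|\mathbf y\|_\infty-M$. Summing these bounds, or their squares, gives the claim. ∎

**Lemma 5.3:** A $(\lambda,\delta)$-band is also a $(\sigma^2,\delta)$-band. Moreover, with $\mathcal C=\{\mathbf x:|\mathbf w(\mathbf z)^T\mathbf x|\le B(\mathbf z),\ \forall\mathbf z\in D\}$,
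$$\mathbb P(\sqrt\lambda\boldsymbol\zeta\notin\mathcal C)\le\delta,\qquad B(\mathbf z)\ge\sqrt{\lambda L}\,\|\mathbf w(\mathbf z)\|_2,\qquad \mathbb P\big(\sqrt\lambda\boldsymbol\zeta\notin(1+m)\mathcal C\big)\le\frac{\delta}{2n}.$$

*Proof:* Since $f$ is continuous, each uniform event is determined by a countable dense subset of $\{(\mathbf z,\mathbf w(\mathbf z),B(\mathbf z))\}$. We may therefore apply Anderson's inequality on finite sets and pass to the limit. Removing part of the noise gives the first claim. Removing the terms that involve $f$ gives the first displayed bound.

The second bound follows from the first and the lower tail estimate at $x=\sqrt L$. Hence $\mathcal C$ contains the ball of radius $\sqrt\lambda$, and $(1+m)\mathcal C$ contains the $m\sqrt\lambda$-neighborhood of $\mathcal C$. Isoperimetry and $e^{-m^2/2}\le\delta/n$ give the third bound. ∎

The next lemma is known [14, Lemma 2.4]. We recall its proof.

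**Lemma 5.4:** Let $\Psi:\mathbb R^n\to\mathbb R^n$ be smooth and $c$-Lipschitz, with $\mathbb E\Psi(\boldsymbol\zeta)=\mathbf 0$. Then $\Psi(\boldsymbol\zeta)/c$ is distributed as the average of two standard Gaussian vectors. Consequently, $\mathbb P(\Psi(\boldsymbol\zeta)\notin\mathcal A)\le2\mathbb P(c\boldsymbol\zeta\notin\mathcal A)$ for every closed convex set $\mathcal A$.

*Proof:* Let $\mathbf X,\mathbf X'$ be independent Brownian motions. The Clark–Ocone formula gives $\Psi(\mathbf X_1)/c=\int_0^1\boldsymbol\Gamma_s\,d\mathbf X_s$, where $\boldsymbol\Gamma_s$ is a conditional expectation of the Jacobian of $\Psi/c$. Thus $\|\boldsymbol\Gamma_s\|_2\le1$. By Lévy's characterization, both vectors
$$\int_0^1\boldsymbol\Gamma_s\,d\mathbf X_s\pm\int_0^1(\mathbb I_n-\boldsymbol\Gamma_s\boldsymbol\Gamma_s^T)^{1/2}d\mathbf X'_s$$
are standard Gaussian. ∎

*Proof of Theorem 5.1:* By Lemma 5.3 and the union bound, with probability at least $1-2\delta$,
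$$\|\mathbf y^0\|_\infty\le m\sigma,\qquad |f(\mathbf z)-\mathbf w(\mathbf z)^T\mathbf y^0|\le B(\mathbf z),\ \forall\mathbf z\in D. \tag{4}$$
This event and all events below are defined without reference to $\tilde{\mathbf y}$. The conclusions therefore hold for all admissible vectors at once.

*Part (a).* The error bound follows from (4) and Lemma 5.2.

For the scale, $U^2=(\nu-2+\mathbf y^T\boldsymbol\Sigma^{-1}\mathbf y)/\theta^2$ has the $\chi^2_{\nu+n}$ law. Chernoff's bound and $t-1-\log t\ge(\sqrt t-1)^2$ give $|U-\sqrt{\nu+n}|\le\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. Replacing $\mathbf y$ by $\bar{\mathbf y}$ changes $U$ by at most $\|\mathbf e\|_2/(\theta\sigma)\le2m\sqrt q$. Since $\sqrt{\nu+n}-\sqrt{\nu+n-2}\le1$, the claim follows.

*Part (b).* Algorithm 1 commutes with positive scaling, so we take $\theta=1$. We have
$$|\psi|\le\sqrt\pi,\qquad 0<\psi'\le\sqrt2,\qquad|\psi''|\le0.86,\qquad|\psi'''|\le\sqrt2 .$$
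Since $\mathbf 0\preceq\mathbf H\preceq\mathbb I_n$, every entry of $\mathbf H$ is at most $\ell$ in absolute value, and every column has norm at most $\sqrt\ell$. Also,
$$\mathbf Q=\lambda\mathbf H(\mathbb I_n-\mathbf H)+\sigma^2(\mathbb I_n-\mathbf H)^2\preceq\lambda\mathbb I_n,\qquad \sigma^2(1-\ell)^2\le\rho_i^2\le\sigma^2+\lambda\ell .$$
As $m^2\ge2L>5.9$, condition (3) gives $0.99\sigma\le\rho_i\le1.01\sigma$.

Write the clean residual as $(\mathbb I_n-\mathbf H)\mathbf y=\mathbf Q^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard Gaussian, and let $x_i=(\mathbf Q^{1/2}\boldsymbol\zeta)_i/\rho_i$. Each $x_i$ is standard normal. Lipschitz constants below refer to $\boldsymbol\zeta$. With $\mathbf h=\mathbf H\mathbf e$, Lemma 5.2, (3) and (4) give
$$\bar x_i=x_i+\frac{e_i-h_i}{\rho_i},\qquad\|\mathbf e\|_1\le2qm\sigma,\qquad\|\mathbf h\|_2^2\le\ell\|\mathbf e\|_1^2\le0.04\,q\sigma^2. \tag{5}$$

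*Step 1: the scale.* Let $\Delta=10q/n+5\sqrt{\lambda L/n}/\sigma$. From (3), $1/n\le\ell$ and $L\le m^2/2$, we get $\Delta\le1/5$. Fix $t\in\{1-\Delta,1+\Delta\}$, so that $t\rho_i\ge0.79\sigma$, and consider $S(t)=\sum_i\psi'(\bar x_i/t)$.

Deleting $e_i$ from $\bar x_i$ affects at most $2q$ terms and changes $S(t)$ by at most $2.83q$. A Taylor expansion in $h_i$ then leaves a remainder of at most $0.05q$, by (5), and the linear term
$$-\sum_je_j\sum_i\frac{H_{ij}\,\psi''(x_i/t)}{t\rho_i}.$$
Each inner sum is centered, because $\psi''$ is odd, and has Lipschitz constant at most $2.3\sqrt{\lambda\ell}/\sigma^2$. With probability at least $1-2\delta$, all $n$ inner sums are at most $m$ times this constant in absolute value. The linear term is then at most $4.6\,qm^2\sqrt{\lambda\ell}/\sigma\le0.46q$ in absolute value. Hence
$$\Big|S(t)-\sum_i\psi'(x_i/t)\Big|\le3.4q .$$

The last sum has mean $nF(t)$, where $F(t)=\sqrt2\,t/\sqrt{1+t^2}$, and Lipschitz constant at most $1.1\sqrt{n\lambda}/\sigma$. Its deviation in a prescribed direction is at most $1.6\sqrt{n\lambda L}/\sigma$ with probability at least $1-\delta$.

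Now $F(1)=1$, $F'\ge0.37$ on $[0.8,1.2]$, and
$$0.37\,n\Delta>3.4q+1.6\sqrt{n\lambda L}/\sigma .$$
Therefore, outside a further event of probability at most $6\delta$, we have $S(1-\Delta)<n<S(1+\Delta)$. Since $S$ is nondecreasing, $|\hat\theta-1|\le\Delta$.

*Step 2: replacing $\hat\theta$ by 1.* Let $\check{\mathbf y}$ be the output of step 4 of the algorithm with 1 in place of $\hat\theta$. The derivative of $t\psi(x/t)$ in $t$ is $\psi(u)-u\psi'(u)$ with $u=x/t$, which is at most $\sqrt\pi$ in absolute value. Thus $\|\hat{\mathbf y}-\check{\mathbf y}\|_\infty\le1.8\sigma\Delta$.

For $\mathbf w=\mathbf w(\mathbf z)$, we use $\|\mathbf w\|_1\le\min\{n\|\mathbf w\|_\infty,\sqrt n\|\mathbf w\|_2\}$ and Lemma 5.3 to obtain
$$|\mathbf w^T(\hat{\mathbf y}-\check{\mathbf y})|\le18q\sigma\|\mathbf w\|_\infty+9B(\mathbf z). \tag{6}$$

*Step 3: the cleaned data.* We have $\check y_i-y_i=h_i-\rho_ix_i+\rho_i\psi(\bar x_i)$. Deleting $e_i$ and expanding in $h_i$ as before gives
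$$\check{\mathbf y}-\mathbf y=\mathbf a+\sum_je_j\mathbf c^{(j)}+\mathbf b,\qquad a_i=\rho_i(\psi(x_i)-x_i),\qquad c^{(j)}_i=H_{ij}(1-\psi'(x_i)),$$
where
$$\|\mathbf b\|_1\le2q\cdot2\sqrt\pi\cdot1.01\sigma+\frac{0.43\|\mathbf h\|_2^2}{0.99\sigma}\le7.2q\sigma .$$

The vector $\mathbf a$ is centered and $\sqrt\lambda$-Lipschitz, since $|\psi'-1|\le1$. By Lemmas 5.3 and 5.4, $\mathbf a\in\mathcal C$ with probability at least $1-2\delta$.

Each $\mathbf c^{(j)}$ is centered, since $F(1)=1$, and is $(\sqrt\lambda\,\ell/\sigma)$-Lipschitz. By the same lemmas, all of them lie in $(\ell/\sigma)(1+m)\mathcal C$ with probability at least $1-\delta$. In that case,
$$\sum_je_j\mathbf c^{(j)}\in2qm(1+m)\ell\,\mathcal C\subset0.04\,\mathcal C .$$

It follows that $|\mathbf w^T(\check{\mathbf y}-\mathbf y)|\le1.04B(\mathbf z)+7.2q\sigma\|\mathbf w\|_\infty$. Adding (4) and (6) proves the bound. The failure probabilities sum to $(2+6+2+1)\delta$. ∎

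The theorem yields bounds of the same form as the one in [1].

**Corollary 5.5:** Take $\lambda=\sigma^2$.

*(a)* Let $\eta<1$, and let $\beta$ be any valid GPR multiplier, meaning that $(\mathbf w_n,\beta s_n)$ is a $(\sigma^2,\delta)$-band. With probability at least $1-3\delta$, for all admissible $\tilde{\mathbf y}$ and all $\mathbf z\in D$,
$$|g(\mathbf z)-\mu_n(\mathbf z;\bar{\mathbf y})|\le\frac{\beta+2mq\sqrt\ell}{1-\eta}\,\sigma_n(\mathbf z;\bar{\mathbf y}). \tag{7}$$

*(b)* Assume (3). Let $|D_\tau|=N$ and $\beta=\sqrt{2\log(N/\delta)}$, let $\mathbf w^*$ solve (2), and let $L_g$ be a Lipschitz constant of the path $g$. With probability at least $1-11\delta$, for all admissible $\tilde{\mathbf y}$ and all $\mathbf z\in D$,
$$|g(\mathbf z)-\mathbf w^*([\mathbf z])^T\hat{\mathbf y}|\le33\,\hat\theta\,\omega_\beta([\mathbf z])+L_g\tau. \tag{8}$$

*Proof:* The $i$-th entry of $\sigma^2\mathbf w_n(\mathbf z)$ is $\operatorname{Cov}(f(\mathbf z),f(\mathbf z_i)\mid\mathbf y^0)$, and $s_n^2(\mathbf z_i)=\sigma^2H_{ii}$. Cauchy–Schwarz gives $\sigma\|\mathbf w_n(\mathbf z)\|_\infty\le\sqrt\ell\,s_n(\mathbf z)$, so (7) follows from Theorem 5.1(a). For (8), apply Theorem 5.1(b) on $D_\tau$ and use $\theta\le1.25\hat\theta$. ∎

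For $q=0$ we have $\bar{\mathbf y}=\mathbf y$, so (7) concerns ordinary TPR. On the grid, it replaces the multiplier $(C_{\mathcal T}N/\delta)^{1/3}$ of [1] by one of order $\sqrt{\log(N/\delta)}$. For the squared exponential kernel on a cube, [4] allows $\beta=O(\sqrt{\log\log n+L})$ with no grid.

For $q>0$, the additional term in (7) is $2mq\sqrt\ell$ with $\ell\le1$, in place of the growth $q^{3/2}$ in [8]. The multiplier is asymptotically unchanged whenever $\eta\to0$ and $mq\sqrt\ell=o(\beta)$.

## VI. Optimality of the Bounds

The results of this section hold for every kernel and design. They do not require (3).

**Theorem 6.1:** *(a)* Fix $\mathbf z$. Suppose that, with probability at least $1-\delta$, an interval $I(\tilde{\mathbf y},\theta)$ contains $g(\mathbf z)$ for all admissible $\tilde{\mathbf y}$. Then, with probability at least $1/2$, its length on the clean data is at least $\theta\,\omega_{\sqrt L}(\mathbf z)/2$.

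*(b)* Let $D$ consist of $N$ points, let $R$ be $\delta$-attainable, and set
$$\Lambda=1+\Big\lceil\log_2\max\Big\{1,\frac{\log N}{L}\Big\}\Big\rceil .$$
Then there is a $(\sigma^2,\delta/11)$-band with
$$B(\mathbf z)+3q\sigma\|\mathbf w(\mathbf z)\|_\infty\le96\Lambda R(\mathbf z),\qquad\forall\mathbf z\in D .$$

For the proof, fix finitely many query points. Let $\boldsymbol\xi$ be a standard Gaussian vector whose first block generates $f$ at these points and at $\mathbf Z$, and whose second block is $\boldsymbol\varepsilon/\sigma$. Then $f(\mathbf z)=\langle\mathbf t_{\mathbf z},\boldsymbol\xi\rangle$ and $\mathbf y^0=\mathbf Y\boldsymbol\xi$, where $\mathbf t_{\mathbf z}$ is supported on the first block. Define the seminorm
$$|\mathbf t|_\beta=\min_{\mathbf w}\big\{\beta\|\mathbf t-\mathbf Y^T\mathbf w\|_2+q\sigma\|\mathbf w\|_\infty\big\}=\max_{\mathbf v\in\mathcal V_\beta}\langle\mathbf t,\mathbf v\rangle, \tag{9}$$
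where $\mathcal V_\beta=\{\mathbf v:\|\mathbf v\|_2\le\beta,\ \|\mathbf Y\mathbf v\|_1\le q\sigma\}$. The equality follows by writing both norms as maxima over their dual balls and applying the minimax theorem. This duality is familiar from optimal recovery [15]. Note that $|\mathbf t_{\mathbf z}|_\beta=\omega_\beta(\mathbf z)$.

We need three lemmas. The first is the usual coupling behind contamination lower bounds, as in [9].

**Lemma 6.2:** For every $\mathbf v$, there are standard Gaussian vectors $\boldsymbol\zeta,\boldsymbol\zeta'$ with the same first block such that
$$\mathbb P\big(\|\mathbf Y(\boldsymbol\zeta'+\mathbf v)-\mathbf Y\boldsymbol\zeta\|_0>q\big)\le\frac{\|\mathbf Y\mathbf v\|_1}{\sqrt{2\pi}\,\sigma(q+1)} .$$

*Proof:* The total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(b,\sigma^2)$ is at most $|b|/(\sqrt{2\pi}\sigma)$. Couple the noise coordinates maximally and independently, with $b=(\mathbf Y\mathbf v)_i$. Then apply Markov's inequality to the number of disagreements. ∎

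In the next two lemmas, $R$ is $\delta$-attainable, $\mathcal T=\{\mathbf t_{\mathbf z}/R(\mathbf z)\}$ and $\|\mathbf v\|_{\mathcal T}=\max_{\mathbf t\in\mathcal T}|\langle\mathbf t,\mathbf v\rangle|$.

**Lemma 6.3:** If $\mathbf X$ and $\mathbf W$ are standard Gaussian vectors with $\|\mathbf Y(\mathbf X-\mathbf W)\|_1\le q\sigma$ almost surely, then $\mathbb E\|\mathbf X-\mathbf W\|_{\mathcal T}<8$.

*Proof:* For some value of $\theta$, the bound of Definition 2.1 holds at the query points on a set $\mathcal A$ of vectors $\boldsymbol\xi$ with Gaussian measure at least $1-\delta$. If $\boldsymbol\xi,\boldsymbol\xi'\in\mathcal A$ and $\|\mathbf Y\boldsymbol\xi-\mathbf Y\boldsymbol\xi'\|_0\le q$, then $\theta\mathbf Y\boldsymbol\xi$ is admissible for both. Hence
$$\|\boldsymbol\xi-\boldsymbol\xi'\|_{\mathcal T}\le2. \tag{10}$$

We claim that $\mathbb P(\|\mathbf X-\mathbf W\|_{\mathcal T}>\sqrt{8j})<1/j$ for every integer $j\ge4$. Suppose this fails for some $j$. Swap $\mathbf X$ and $\mathbf W$ with probability $1/2$, so that the pair is exchangeable. Using an independent coin, thin the event above to an event $E$ of probability exactly $1/j$. Redefine $\mathbf W=\mathbf X$ outside $E$. Since $E$ is invariant under the swap, $\mathbf W$ remains standard Gaussian.

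Let $(\mathbf X',\mathbf W')$ be the sum of $j$ independent copies of this pair, divided by $\sqrt j$. Both vectors are standard Gaussian, and
$$\mathbb E\|\mathbf Y(\mathbf X'-\mathbf W')\|_1\le q\sigma/\sqrt j\le q\sigma/2 .$$
With probability $(1-1/j)^{j-1}>1/e$, exactly one copy falls in $E$. In that case $\|\mathbf X'-\mathbf W'\|_{\mathcal T}>\sqrt8$.

Given $(\mathbf X',\mathbf W')$, apply Lemma 6.2 with $\mathbf v=\mathbf X'-\mathbf W'$, and set
$$\boldsymbol\xi'=(\mathbf X'+\boldsymbol\zeta')/\sqrt2,\qquad \boldsymbol\xi=(\mathbf W'+\boldsymbol\zeta)/\sqrt2 .$$
These are standard Gaussian, and $\|\boldsymbol\xi-\boldsymbol\xi'\|_{\mathcal T}=\|\mathbf v\|_{\mathcal T}/\sqrt2$. So (10) fails with probability greater than $1/e$. Its hypotheses fail with probability at most $2\delta+1/(2\sqrt{2\pi})<0.3$. This contradiction proves the claim.

Integrating the tail gives
$$\mathbb E\|\mathbf X-\mathbf W\|_{\mathcal T}\le\sqrt{32}+\sum_{j\ge4}\frac{\sqrt{8(j+1)}-\sqrt{8j}}{j}<8 .\qquad∎$$

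The central step is a form of Sudakov's minoration for contaminated data. Its proof uses a filtering process in the style of Eldan's stochastic localization [16]; see [17] for a Bayesian approach to lower bounds on Gaussian suprema. Our drift is built from antisymmetric pairwise directions. This keeps both marginals Gaussian while their difference stays in $\mathcal V_\beta$.

**Lemma 6.4:** If $\mathbf t_1,\dots,\mathbf t_J\in\mathcal T$ satisfy $|\mathbf t_i-\mathbf t_j|_\beta>32$ for all $i\ne j$, then $J<2e^{\beta^2}$.

*Proof:* By (9), choose $\mathbf v_{ij}=-\mathbf v_{ji}\in\mathcal V_\beta$ with $\mathbf v_{ii}=\mathbf 0$ and $\langle\mathbf t_i-\mathbf t_j,\mathbf v_{ij}\rangle>32$ for $i\ne j$. Let $\mathbf X_s$ be a Brownian motion, and solve
$$dp_i=p_i\langle\mathbf u_i,d\mathbf X_s\rangle,\qquad \mathbf u_i=\sum_jp_j\mathbf v_{ij},\qquad p_i(0)=1/J .$$
The coefficients are polynomial, each $p_i$ stays positive, and $\sum_ip_i\mathbf u_i=\mathbf 0$ by antisymmetry. The solution therefore remains in the probability simplex and exists for all times.

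In particular, $\mathbf u_i\in\mathcal V_\beta$. Thus $Jp_i$ is an exponential martingale with $\mathbb E(Jp_i(s))^2\le e^{\beta^2}$ for $s\le1$.

Given the path, draw an index $\iota$ with probabilities $p_i(1)$. Conditionally on $\iota=i$, the path has density $Jp_i(1)$ with respect to Wiener measure. By Girsanov's theorem,
$$\mathbf W=\mathbf X_1-\int_0^1\mathbf u_\iota(s)\,ds$$
is standard Gaussian. Since $\mathbf X_1-\mathbf W\in\mathcal V_\beta$, Lemma 6.3 applies. Using the martingale property and then antisymmetry,
$$
\begin{aligned}
8>\mathbb E\langle\mathbf t_\iota,\mathbf X_1-\mathbf W\rangle&=\int_0^1\mathbb E\sum_ip_i(s)\langle\mathbf t_i,\mathbf u_i(s)\rangle\,ds\\
&=\frac12\int_0^1\mathbb E\sum_{i,j}p_ip_j\langle\mathbf t_i-\mathbf t_j,\mathbf v_{ij}\rangle\,ds\\
&\ge16\int_0^1\Big(1-\mathbb E\sum_ip_i^2\Big)ds\ \ge\ 16\Big(1-\frac{e^{\beta^2}}J\Big).
\end{aligned}
$$
Rearranging gives the claim. ∎

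*Proof of Theorem 6.1:* *Part (a).* Write $\omega=\omega_{\sqrt L}(\mathbf z)$. Let $4\mathbf v$ attain the maximum in (9) for $\mathbf t=\mathbf t_{\mathbf z}$ and $\beta=\sqrt L$. Take $\boldsymbol\xi=\boldsymbol\zeta$ and $\boldsymbol\xi'=\boldsymbol\zeta'+\mathbf v$ from Lemma 6.2, independently of $\theta$.

The likelihood ratio of a Gaussian shift by $\mathbf v$ has sixth moment $e^{15\|\mathbf v\|_2^2}$. By Hölder's inequality, the coverage property fails at $(\theta,\boldsymbol\xi')$ with probability at most
$$\delta^{5/6}e^{5\|\mathbf v\|_2^2/2}\le\delta^{5/6-5/32}<0.14 .$$
By Lemma 6.2, $\mathbf y=\theta\mathbf Y\boldsymbol\xi$ is admissible for $\boldsymbol\xi'$ with probability at least $0.9$. Hence $I(\mathbf y,\theta)$ contains $\theta\langle\mathbf t_{\mathbf z},\boldsymbol\xi'\rangle=g(\mathbf z)+\theta\omega/4$ with probability at least $0.76$.

The same argument with $-\mathbf v$ applies to $g(\mathbf z)-\theta\omega/4$. Both points are therefore covered with probability at least $0.52$.

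*Part (b).* We use a chaining argument. Let $r=\Lambda-1$ and $\beta_j^2=2^jL$. Set $\mathcal T_r=\mathcal T$. For $0\le j<r$, let $\mathcal T_j$ be a maximal subset of $\mathcal T$ whose points are more than 32 apart in $|\cdot|_{\beta_j}$. By Lemma 6.4 and the choice of $r$, we have $|\mathcal T_j|\le2e^{\beta_j^2}$ for all $j\le r$.

Give each point of $\mathcal T_{j+1}$ a parent in $\mathcal T_j$ within $|\cdot|_{\beta_j}$-distance 32, and call their difference a *link of level $j$*. There are at most $2e^{2\beta_j^2}$ such differences. By part (a), each $\mathbf t\in\mathcal T_0$ has $|\mathbf t|_{\beta_0}\le4$, and we count these points as additional links of level 0. Every point of $\mathcal T$ is then a sum of $\Lambda$ links.

By (9), each link of level $j$ can be written as $\mathbf a+\mathbf Y^T\mathbf b$ with
$$\beta_j\|\mathbf a\|_2+q\sigma\|\mathbf b\|_\infty\le32. \tag{11}$$
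The probability that some link has $|\langle\mathbf a,\boldsymbol\xi\rangle|>3\beta_j\|\mathbf a\|_2$ is at most
$$2\delta^{3.5}+2\sum_{j\ge0}\delta^{2.5\cdot2^j}\le\delta/11 .$$
Summing over the links of $\mathbf t_{\mathbf z}/R(\mathbf z)$, define
$$\mathbf w(\mathbf z)=R(\mathbf z)\sum\mathbf b,\qquad B(\mathbf z)=3R(\mathbf z)\sum\beta_j\|\mathbf a\|_2 .$$
Since $f(\mathbf z)-\mathbf w(\mathbf z)^T\mathbf y^0=R(\mathbf z)\sum\langle\mathbf a,\boldsymbol\xi\rangle$, this is a $(\sigma^2,\delta/11)$-band. Adding the inequalities (11) completes the proof. ∎

We can now combine the two theorems. Let $R$ be any $\delta$-attainable envelope on $N$ points, and apply Theorem 5.1 to the band just constructed, with $\lambda=\sigma^2$ and with $\delta/11$ in place of $\delta$. Algorithm 1 followed by a linear predictor then attains, with failure probability at most $\delta$,
$$1152\,\Lambda R\quad\text{under (3)},\qquad\qquad 64\,m\Lambda R\quad\text{for every design}.$$
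Here $\Lambda=O(\log\log N)$, and $\Lambda=1$ when $\delta\le1/N$.

When $\delta\le1/N$, the term $\omega_\beta$ in (8) is also at most $2\omega_{\sqrt L}$. By Theorem 6.1(a), the explicit weights (2) then give the optimal order of width at every grid point, even among intervals whose length depends on the data.

## VII. Examples

### A. Matérn Kernels

Let $D=[0,1]^d$ and $\mathbf Z=\{1/p,\dots,1\}^d$, so that $n=p^d$. Let $k$ be stationary with spectral density comparable to $(1+\|\mathbf u\|^2)^{-\alpha-d/2}$, where $\alpha>0$. In this case, neither $m$ nor $\Lambda$ is lost.

**Proposition 7.1:** Fix $\delta$ and $\epsilon>0$. For large $n$, uniformly over $0\le q\le n^{1-\epsilon}$, the infimum of the constant $\delta$-attainable envelopes has order
$$\sqrt{\log n}\;n^{-\frac{\alpha}{2\alpha+d}}+(\log n)^{\frac{d}{2\alpha+2d}}\Big(\frac qn\Big)^{\frac{\alpha}{\alpha+d}} .$$
This order is attained by a linear predictor applied to $\hat{\mathbf y}$.

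*Proof:* Constants may depend on $k,d,\sigma,\delta,\epsilon$. The stated order is $\sqrt{\log n}\,b^\alpha$, where
$$b=\max\Big\{n^{-\frac1{2\alpha+d}},\ \Big(\frac{q}{n\sqrt{\log n}}\Big)^{\frac1{\alpha+d}}\Big\}. \tag{12}$$
Note that $1/p\le b\le n^{-c}$ for some $c>0$.

*Upper bound.* Let $r=\lceil\alpha\rceil+1$ and $j=\lceil pb\rceil$. Given $\mathbf z$, choose a block of $(rj)^d$ consecutive grid points within distance $O(b)$ of $\mathbf z$. Split it into $j^d$ tensor grids with $r$ nodes per axis and spacing $j/p$. Let $\mathbf w(\mathbf z)$ be the average of their Lagrange interpolation weights at $\mathbf z$.

These weights reproduce polynomials of degree below $r$, and they satisfy $\|\mathbf w\|_1=O(1)$ and $\|\mathbf w\|_\infty=O(1/(nb^d))$. By Taylor's theorem and the spectral representation,
$$\operatorname{Var}\big(f(\mathbf z)-\mathbf w^Tf(\mathbf Z)\big)\le C\int\min\{1,(b\|\mathbf u\|)^{2r}\}\,\|\mathbf u\|^{-2\alpha-d}d\mathbf u=O(b^{2\alpha}).$$
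Take $\lambda=\sigma^2nb^{2\alpha+d}\ge\sigma^2$, so that $\lambda\|\mathbf w\|_2^2=O(b^{2\alpha})$ as well.

The paths of $f$ are almost surely Hölder continuous, by Kolmogorov's criterion. We use the weights of the nearest point of a sufficiently fine net of polynomial size. The union bound on the net then gives a $(\lambda,\delta/11)$-band on $D$ with $B=O(\sqrt{\log n}\,b^\alpha)$.

The quantity $\lambda H_{ii}$ is the smallest prediction variance at $\mathbf z_i$ under noise variance $\lambda$. Hence $\ell=O(1/(nb^d))$ and $\ell\lambda=O(b^{2\alpha})$. Also, $q/(nb^d)\le\sqrt{\log n}\,b^\alpha$ by (12). Since $m^2=O(\log n)$, condition (3) holds for large $n$, and Theorem 5.1(b) gives the upper bound.

*Lower bound.* Choose $J\asymp b^{-d}$ points of $D$ at mutual distance at least $b$, and put $\beta^2=\log(J/2)\asymp\log n$. Let $\mathbf z\ne\mathbf z'$ be two of them. Define $h=b^\alpha\varphi((\cdot-\mathbf z)/b)$, where $\varphi$ is smooth, supported in the open unit ball, and $\varphi(\mathbf 0)=1$.

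By Fourier scaling, $h$ has norm $O(1)$ in the reproducing kernel Hilbert space of $k$. Cauchy–Schwarz gives, for every $\mathbf w$,
$$b^\alpha=h(\mathbf z)-h(\mathbf z')\le C\|\mathbf t_{\mathbf z}-\mathbf t_{\mathbf z'}-\mathbf Y^T\mathbf w\|_2+|\mathbf w^Th(\mathbf Z)| .$$
The support of $h$ contains $O(nb^d)$ design points. If the first term in (12) is the larger, then $\|h(\mathbf Z)\|_2=O(1)$, and we use $\sigma\|\mathbf w\|_2\le\|\mathbf t_{\mathbf z}-\mathbf t_{\mathbf z'}-\mathbf Y^T\mathbf w\|_2$. Otherwise, $\|h(\mathbf Z)\|_1=O(q/\beta)$.

In both cases $|\mathbf t_{\mathbf z}-\mathbf t_{\mathbf z'}|_\beta\ge c'\beta b^\alpha$ for some $c'>0$. As $J=2e^{\beta^2}$, Lemma 6.4 forces $32R\ge c'\beta b^\alpha$. ∎

In this range of $q$, outliers leave the order of the uniform error unchanged exactly when $q=O(\sqrt{\log n}\,n^{\alpha/(2\alpha+d)})$. For $\alpha=1$, the powers of $n$ and $q$ agree with those found for Lipschitz functions in [9].

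### B. Designs of Large Leverage

Some restriction on the leverage is necessary in Theorem 5.1(b). Let $\delta=1/n$ and $\log n\le q\le n/2$. Place $q$ measurements at $\mathbf z$ and the rest at a point uncorrelated with $\mathbf z$, with prior variance $\kappa\ge\sigma^2$ at both points. Then $q\ell\le1$, and averaging the measurements at $\mathbf z$ shows that $\omega_{\sqrt L}(\mathbf z)\le2\sigma$.

The adversary can set these $q$ measurements to zero, which leaves data independent of $f(\mathbf z)$. By Anderson's inequality and the lower tail estimate, every $\delta$-attainable envelope satisfies
$$R(\mathbf z)\ge\sqrt{\kappa L}\ge\frac m6\,\omega_{\sqrt L}(\mathbf z).$$
Thus the factor $m$ in Theorem 5.1(a) has the right order over general designs, and (3) cannot be relaxed to $q\ell\le1$.

## VIII. Conclusion

We proved uniform error bounds for TPR that remain valid when any $q$ measurements are replaced. For designs of small leverage, cleaning the data and applying a linear predictor with bounded weights matches every attainable envelope on $N$ points up to a factor $O(\log\log N)$. The factor is constant when $\delta\le1/N$, and also for the uniform error of Matérn models on a regular grid. Whether it can be made constant in general remains open. Our analysis assumes a fixed design and known $k$, $\sigma$ and $q$, so it does not cover data collected in closed loop.
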